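# Global Perturbations Are Not Free: Near-Tight Backpropagation Bounds for Convex Federated Sharpness-aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated sharpness-aware minimization (SAM) seeks a model whose *global* loss stays small under every perturbation of norm at most $\rho$. FedLESAM was designed to do this with no more computation than ordinary training. We determine when that is possible for convex losses. Suppose $N$ clients hold convex losses with $L$-Lipschitz gradients and $M$-Lipschitz Hessians, and the global SAM objective has a minimizer of norm at most $R$. For accuracies $8M\rho^3\le\varepsilon\le c\rho^2\min\{L/\sqrt N,MR\}$ and polynomially large dimension, the worst-case number of client backpropagations needed to minimize this objective is

$$
\widetilde\Theta\left(\sqrt{\frac{NLR^2}{\varepsilon}}+N^{3/4}\,\frac{\sqrt L\,M^2R^2\rho^5}{\varepsilon^{5/2}}\right).
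$$

The first term is the accelerated cost of ordinary training, and the second is the price of global flatness. The lower bound holds for all randomized algorithms, with any participation pattern and unlimited communication. The upper bound is attained by a method that uses an enlarged perturbation with a reduced weight and holds it fixed for many steps.

## 1. Introduction

Federated learning (FL) trains one model on data held by many clients. With heterogeneous data it is often observed to end at sharp minima. FedSAM (Qu et al., 2022; Caldarola et al., 2022) responds by running SAM (Foret et al., 2021) on each client. This doubles the backpropagations per step and targets the flatness of the client losses.

Fan et al. (2024) argued that the target should be the flatness of the averaged loss, and that reaching it should require no extra computation. Their method, FedLESAM, reads a perturbation from two past global models and reuses it throughout a round. Their analysis concerns the gradient of the unperturbed loss, so it leaves the underlying question open:

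> How many backpropagations does it take to minimize the global SAM objective, and when is this no more than the cost of ordinary training?

We answer this question, up to logarithms, for convex losses with Lipschitz gradients and Hessians in the accuracy range given in the abstract. Two quantities govern the answer:

$$
\gamma=\frac{\varepsilon}{L\rho^2},\qquad K=\Big(\frac{M\rho^2R}{\varepsilon}\Big)^2. \tag{1}
$$

Here $\gamma$ is the relative precision to which curvature must be resolved, and $K$ turns out to be the number of sharp directions that must be found. Each direction costs $N^{3/4}\gamma^{-1/2}$ backpropagations. In the worst case, no reuse of past computation reduces the product of these two numbers by more than logarithmic factors.

**Table 1.** Backpropagations summed over clients, up to logarithms, under the assumptions of Theorem 2.

| Task | Cost | Upper bound | Lower bound |
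|---|---|---|---|
| Find one sharpest global direction | $N^{3/4}\gamma^{-1/2}$ | Garber et al. (2016); Allen-Zhu & Li (2018) | $N=1$: Simchowitz et al. (2018). General $N$: **Corollary 1** |
| Minimize the global SAM objective | $\sqrt{NLR^2/\varepsilon}+KN^{3/4}\gamma^{-1/2}$ | **Theorem 1** | **Theorem 2** |

We make three contributions.

- We give an algorithm for the exact global SAM objective, with no linearization of the inner maximum. It rests on a convex surrogate that permits acceleration although the perturbations are inexact (Sec. 4).
- We prove a matching lower bound for all randomized algorithms. This locates the accuracy at which global flatness stops being free (Sec. 5.2).
- We show that estimating $k$ sharp directions of an average of $N$ Hessians incurs both the factor $k$ and the factor $N^{3/4}$. The proof uses a matrix potential that measures how stale each client's contribution is (Sec. 5.3).

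## 2. Preliminaries

This section fixes the notation and the cost model. Appendix A discusses related work.

### 2.1 Basic Notations

- $F_i:\mathbb R^d\to\mathbb R$ is the loss of client $i$, and $F=\frac1N\sum_iF_i$.
- $\lambda(w)$ is the largest eigenvalue of $\nabla^2F(w)$. For a symmetric matrix $A$, $\lambda_j(A)$ is its $j$-th largest eigenvalue.
- $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$.
- $c,C>0$ are universal constants that may change between statements.
- $\widetilde O$ and $\widetilde\Theta$ hide powers of the logarithms of $d$, $N$ and $LR^2/\varepsilon$.

### 2.2 Sharpness and SAM

The global SAM objective and its curvature approximation are

$$
F_\rho(w)=\max_{\|\delta\|\le\rho}F(w+\delta),\qquad \Phi(w)=F(w)+\frac{\rho^2}{2}\lambda(w).
$$

We write $F_\rho^*=\min F_\rho$ and call $w$ *$\varepsilon$-optimal* if $F_\rho(w)\le F_\rho^*+\varepsilon$.

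### 2.3 Federated Algorithms and Their Cost

A *backpropagation*, or query, chooses a client $i$ and a point $w$, and returns $F_i(w)$ and $\nabla F_i(w)$. Queries and output may depend on all previous answers and on random bits. Communication and all other computation are free.

This model covers local steps, partial participation, momentum, control variates and stored global models. Its lower bounds also cover minibatch methods, since all examples on a client may have the same loss.

## 3. Rethinking the Cost of SAM in FL

### 3.1 What Recent Works Guarantee

FedSAM is derived from the local objective $\frac1N\sum_i\max_{\|\delta_i\|\le\rho}F_i(w+\delta_i)$, which is only an upper bound on $F_\rho$. FedSMOO (Sun et al., 2023) corrects the local perturbations with dual variables. FedLESAM uses $\rho(w_i^{\rm old}-w^t)/\|w_i^{\rm old}-w^t\|$, where $w_i^{\rm old}$ is the global model that client $i$ saw when it was last active.

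The convergence theorems for these methods do not bound $F_\rho-F_\rho^*$. For an $L$-smooth loss, every minimizer of $F$ is already $L\rho^2/2$-optimal. A guarantee therefore says something about flatness only when $\gamma\ll1$.

### 3.2 Motivation

Where $\nabla F$ is small, $F_\rho$ is close to $\Phi$. This suggests alternating eigenvector computations with accelerated descent. However, $\Phi$ need not be convex, and accelerated methods accumulate the errors of an inexact inner maximum (Devolder et al., 2014). Section 4 removes both difficulties.

There is also a difficulty that cannot be removed. Lowering one Hessian eigenvalue by $\gamma L$ can require a move of length $\gamma L/M$. A ball of radius $R$ has room for $K=(MR/(\gamma L))^2$ orthogonal moves of this length. If $K$ eigenvalues are nearly tied at the top, the sharpness falls only after all of them have been lowered. Section 5 turns this observation into a lower bound.

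## 4. Method: Enlarge and Hold the Perturbation

### 4.1 A Convex Surrogate with an Enlarged Radius

Let $\varepsilon\ge8M\rho^3$, and set

$$
\varepsilon_0=\frac\varepsilon8,\qquad r=\frac{\varepsilon_0}{M\rho^2}\ge\rho,\qquad \theta=\frac{\rho^2}{r^2}\le1,\qquad a=\frac{r^2}{\varepsilon_0}.
$$

For unit vectors $v$, define

$$
f=(1-\theta)F,\qquad g_v(w)=\frac\theta2\big[F(w+rv)+F(w-rv)\big],\qquad g=\max_{\|v\|=1}g_v .
$$

Both $f$ and $g$ are convex when $F$ is convex, and $f+g$ is within $\varepsilon_0/6$ of $\Phi$ (Lemma 1). Enlarging the radius from $\rho$ to $r$ lets $g$ carry the whole sharpness penalty with only a fraction $\theta$ of the loss. We can then accelerate on $f$ and treat $g$ without acceleration, so that errors in the perturbation do not accumulate.

### 4.2 Total Framework

**Algorithm 1.** Set $z_0=\bar z_0=0$ and $T=\lceil R^2/r^2\rceil=\lceil64K\rceil$. For $t=1,\dots,T$:

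1. *Perturbation stage.* Find a unit vector $v_t$ with $v_t^\top\nabla^2F(z_{t-1})v_t\ge\lambda(z_{t-1})-\varepsilon_0/\rho^2$.
2. *Descent stage.* Holding $v_t$ fixed, find $z_t$ that minimizes
$$
h_t(z)=t\,f\Big(\frac{(t-1)\bar z_{t-1}+z}{t}\Big)+g_{v_t}(z)+\frac{\|z-z_{t-1}\|^2}{2a}
$$
over $\|z\|\le R$, to accuracy $\varepsilon_0/(2T)$.
3. Set $\bar z_t=((t-1)\bar z_{t-1}+z_t)/t$.

Output a point $\hat w$ within distance $\varepsilon_0/(3L\rho)$ of

$$
p=\arg\min_w\Big\{F(w)+\frac{\|w-\bar z_T\|^2}{2a}\Big\}.
$$

Each subproblem is solved by a known variance-reduced method that samples clients (Facts 1 and 2 in Appendix B). The final step makes $\nabla F$ small, which converts a guarantee for $\Phi$ into one for $F_\rho$.

## 5. Theoretical Analysis

All proofs are in Appendix B.

### 5.1 Basic Assumptions

**Assumption 1 (Convex and smooth clients).** Each $F_i$ is twice continuously differentiable, with $0\preceq\nabla^2F_i\preceq LI$.

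**Assumption 2 (Lipschitz Hessians).** $\|\nabla^2F_i(u)-\nabla^2F_i(w)\|\le M\|u-w\|$ for all $i,u,w$.

**Assumption 3 (Bounded solution).** $F_\rho$ has a minimizer of norm at most $R$.

Let $\mathsf Q(\varepsilon)$ be the smallest query budget with which some algorithm returns an $\varepsilon$-optimal point, with probability at least $2/3$, on every instance satisfying these assumptions. The algorithm knows all the parameters.

### 5.2 Complexity Results and Trade-off

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold, and let $8M\rho^3\le\varepsilon\le\rho^2\min\{L,MR\}$. Algorithm 1 can be implemented so that it returns an $\varepsilon$-optimal point with probability at least $2/3$, using*

$$
\widetilde O\Big(\sqrt{NLR^2/\varepsilon}+K\big(N+N^{3/4}\gamma^{-1/2}\big)\Big)
$$

*backpropagations.*

**Theorem 2 (Lower bound).** *There are universal constants $c,C$ such that, if*

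$$
8M\rho^3\le\varepsilon\le c\rho^2\min\{L/\sqrt N,\;MR\}\qquad\text{and}\qquad d\ge(LR^2/\varepsilon)^C, \tag{2}
$$

*then*

$$
\mathsf Q(\varepsilon)\ge c\Big(\sqrt{NLR^2/\varepsilon}+KN^{3/4}\gamma^{-1/2}\log d\Big).
$$

Under (2) we have $N\le N^{3/4}\gamma^{-1/2}$, so the bounds match:

$$
\mathsf Q(\varepsilon)=\widetilde\Theta\left(\sqrt{\frac{NLR^2}{\varepsilon}}\,\Big[1+\frac{N^{1/4}M^2\rho^5R}{\varepsilon^2}\Big]\right). \tag{3}
$$

Ordinary training to accuracy $\varepsilon$ costs $\widetilde\Theta(\sqrt{NLR^2/\varepsilon})$ when $N\lesssim LR^2/\varepsilon$ (Woodworth & Srebro, 2016; Allen-Zhu, 2018). The bracket in (3) is then the overhead of global flatness. It is bounded for $\varepsilon\gtrsim N^{1/8}M\rho^{5/2}R^{1/2}$, and it grows to order $N^{1/4}R/\rho$ at $\varepsilon=8M\rho^3$.

For example, fix $N,L,M,R$, let $\rho\to0$ with $d$ a large fixed power of $1/\rho$, and take $\varepsilon=\rho^s$ with $2<s<3$. Up to logarithms, ordinary training costs $\rho^{-s/2}$ and global SAM costs

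$$
\rho^{-\max\{s/2,\ 5(s-2)/2\}}.
$$

Thus global flatness is free for $s\le5/2$. For $s>5/2$ it carries a polynomial overhead for every method, including FedLESAM and its variants with any hyperparameters.

We comment on the range (2). The sharpness term of $\Phi$ varies by at most $\rho^2\min\{L,MR\}$ over the ball of radius $R$, so larger $\varepsilon$ does not resolve it. The factor $1/\sqrt N$ is a further restriction, and we do not claim tightness without it. The lower end of the range cannot be improved beyond its constant, by a routine hidden-bump argument.

**Proposition 1.** *If $\rho\le\min\{R,L/M\}$, $\varepsilon\le cM\rho^3$ and $d\ge C$, then $\mathsf Q(\varepsilon)\ge e^{cd}$.*

### 5.3 Estimation Cost

Theorem 2 rests on a lower bound for estimating sharp directions. Fix integers $m,k,N\ge1$ and $\kappa\in(0,1/100]$, and put $\nu=1+\kappa$.

Let $U\in\mathbb R^{m\times k}$ have independent $\mathcal N(0,1/m)$ entries. Independently, let $Z_1,\dots,Z_N$ be independent GOE matrices, that is, symmetric $m\times m$ matrices with density proportional to $\exp(-m\|Z\|_F^2/4)$. Define

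$$
A_i=Z_i+\frac{\nu}{\sqrt N}UU^\top,\qquad A=\frac1{\sqrt N}\sum_iA_i=Z+\nu UU^\top, \tag{4}
$$

where $Z$ is again GOE. Let $\mathcal T$ be the span of the top $k$ eigenvectors of $A$.

**Theorem 3.** *Let $D\ge kN/\kappa$ and $m\ge D^C$. Suppose a randomized algorithm makes at most $kN\log m/(400\kappa)$ adaptive queries $(i,q)\mapsto A_iq$ and outputs a subspace $\mathcal V$ of dimension at most $D$. Then*

$$
\Pr\big[\|P_{\mathcal V}y\|\ge\|y\|/D\ \text{ for all }y\in\mathcal T\big]\le0.02 .
$$

The case $k=1$ gives the cost of a single global perturbation.

**Corollary 1.** *Let $0<\gamma\le c/\sqrt N$ and $d\ge\gamma^{-C}$. Suppose an algorithm finds, with probability at least $2/3$, a unit vector $v$ with $v^\top\nabla^2F\,v\ge\lambda_1(\nabla^2F)-\gamma L$ for all convex $L$-smooth quadratic clients. Then it needs $cN^{3/4}\gamma^{-1/2}\log d$ backpropagations.*

## 6. Conclusion

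For convex clients with Lipschitz gradients and Hessians, we have determined the backpropagation cost of the global SAM objective throughout the range (2), up to logarithms. Reusing one global perturbation for many steps, as FedLESAM does, is compatible with the optimal rate. Avoiding extra computation is possible only above the accuracy threshold in (3).

These are worst-case results about computation. Our upper bound uses exact client gradients, does not economize on communication rounds, and does not cover nonconvex losses.

## A. Related Works

**Sharpness-aware minimization.** Wen et al. (2023) and Bartlett et al. (2023) connect SAM to the top Hessian eigenvalue. The approximation of $F_\rho$ by $\Phi$ near minimizers appears in the former. Si & Yun (2023), Oikonomou & Loizou (2025) and Adly & Le (2026) study convergence and error floors of the practical SAM update. Ahn et al. (2024) give upper bounds for finding minima that are locally flat in the sense of the Hessian trace. Sun & Tao (2026) discuss the distinction between shared and client-specific perturbations. We know of no earlier matching bounds for $F_\rho$ in the range (2), even for $N=1$.

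**Eigenvalue computation.** The closest work is that of Simchowitz et al. (2018), who prove a lower bound of order $k\log m/\kappa$ for a single spiked matrix. We take from them the hard distribution, the direction-by-direction likelihood argument, and the use of a determinant to count directions. The new ingredient is Lemma 4, which yields the factors $k$ and $N$ together. Its potential is in the spirit of the barrier method of Batson et al. (2012).

The rate $N^{3/4}$ originates in shift-and-invert methods (Garber et al., 2016). Zhou & Gu (2019) prove lower bounds with this factor for linear-span algorithms on other finite-sum problems. The exponent $5/2$ also occurs in upper bounds for semidefinite programming (Carmon et al., 2019).

**Convex optimization.** Querying two parts of an objective at different rates is the idea of gradient sliding (Lan, 2016). Mixing perturbed and unperturbed gradients appears in Zhao et al. (2022), for a different purpose. The first term of Theorem 2 is of a known type (Woodworth & Srebro, 2016), and randomized lower bounds for quadratics appear in Shamir (2026) and Novoselov et al. (2026). We prove the version we need by the Wishart method of Braverman et al. (2020).

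## B. Proofs of the Theoretical Results

### B.1 Cited Results

**Fact 1 (Allen-Zhu, 2018).** Let $h=\frac1N\sum_i\varphi_i+\varphi_0$. Suppose each $\varphi_i$ is convex and $\ell$-smooth, and $\varphi_0$ is a known $\sigma$-strongly convex function, which may include the indicator of a closed convex set. Katyusha reduces the expected optimality gap by a factor $\eta$ using $O((N+\sqrt{N\ell/\sigma})\log(1/\eta))$ component gradients.

**Fact 2 (Allen-Zhu & Li, 2018).** Let $\varphi=\frac1N\sum_i\varphi_i$, where each $\varphi_i$ is $L$-smooth with Lipschitz Hessian. Given $w$, $\delta\in(0,L]$ and $\eta\in(0,1)$, finite-sum Neon2 uses $\widetilde O(N+N^{3/4}\sqrt{L/\delta})$ component gradients, with logarithmic dependence on $d$, $1/\eta$ and $L/\delta$. With probability $1-\eta$, it either returns a unit $v$ with $v^\top\nabla^2\varphi(w)v<0$, or correctly reports that $\nabla^2\varphi(w)\succeq-\delta I$.

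**Fact 3 (Simchowitz et al., 2018, finite-sample eigengap).** Put $\Delta=\nu+\nu^{-1}-2=\kappa^2/\nu$. Let $U_0$ be a uniformly random $m\times k$ matrix with orthonormal columns, independent of a GOE matrix $Z$. If $\zeta\in(0,1/10)$ and $m\ge(k/(\kappa\zeta))^C$, then with probability at least $0.999$ the top $k$ eigenvalues of $Z+\nu U_0U_0^\top$ lie in $[\|Z\|+(1-\zeta)\Delta,\ (1+\zeta)(2+\Delta)]$.

### B.2 Key Lemmas

**Lemma 1 (Surrogates).** *Under Assumptions 1–2, for every $w$,*

$$
\Phi(w)-\frac{M\rho^3}6\le F_\rho(w)\le\Phi(w)+\rho\|\nabla F(w)\|+\frac{M\rho^3}6. \tag{5}
$$

*With the notation of Section 4, $|f+g-\Phi|\le\varepsilon_0/6$. If $v_t$ meets the requirement of the perturbation stage, then for all $z$,*

$$
g(z)\le g_{v_t}(z)+\frac{\|z-z_{t-1}\|^2}{2a}+\frac32\varepsilon_0. \tag{6}
$$

*Proof.* The second-order Taylor expansion of $F(w+\delta)$ has error at most $M\|\delta\|^3/6$. This gives the upper bound in (5). Averaging over $\delta=\pm\rho v$, with $v$ a top eigenvector, gives the lower bound.

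Expanding $F$ and $\nabla F$ at radius $r$ gives

$$
\Big|g_v-\theta F-\frac{\rho^2}2v^\top\nabla^2F\,v\Big|\le\frac{\theta Mr^3}6=\frac{\varepsilon_0}6,\qquad \|\nabla g_v-\theta\nabla F\|\le\frac{\theta Mr^2}2=\frac{\varepsilon_0}{2r}.
$$

The first estimate yields $|f+g-\Phi|\le\varepsilon_0/6$ and $(g-g_{v_t})(z_{t-1})\le\varepsilon_0/2+\varepsilon_0/3$. The second shows that $g-g_{v_t}$ is $(\varepsilon_0/r)$-Lipschitz. Now (6) follows from $(\varepsilon_0/r)x\le x^2/(2a)+\varepsilon_0/2$. ∎

**Lemma 2 (Spectrum).** *In the model (4) with $m\ge(kN/\kappa)^C$, the following event $\mathcal E$ has probability at least $0.99$:*

$$
\max_i\|A_i\|\le5,\quad \|U\|^2\le1+\kappa,\quad \|Z\|\le2+\tfrac\Delta4,\quad 2+\tfrac{3\Delta}4\le\lambda_k(A)\le\lambda_1(A)\le2+2\Delta .
$$

*The remaining eigenvalues of $A$ lie in $[-\|Z\|,\|Z\|]$.*

*Proof.* Standard Gaussian estimates (Davidson & Szarek, 2001; Ledoux & Rider, 2010) give, with probability at least $0.995$,

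$$
\max_i\|Z_i\|\le3,\qquad \|U^\top U-I\|\le\Delta/20,\qquad \big|\|Z\|-2\big|\le\Delta/10 .
$$

Apply Fact 3 with $\zeta=\Delta/10$ and $U_0=U(U^\top U)^{-1/2}$, noting that $\|UU^\top-U_0U_0^\top\|=\|U^\top U-I\|$. The last claim is eigenvalue interlacing. ∎

For the next lemma, consider a deterministic procedure with subspaces $\mathcal V_{i,0}=\{0\}$. At step $t$ it uses its previous observations to choose $\mathcal V_{i,t}\supseteq\mathcal V_{i,t-1}$ for every $i$. It then observes $A_iP_{i,t}$, where $P_{i,t}=P_{\mathcal V_{i,t}}$. Put

$$
\alpha=6\kappa,\qquad \Sigma_{i,t}=m^{-1/2}I_k+U^\top P_{i,t}U,\qquad \bar\Sigma_t=\frac1N\sum_i\Sigma_{i,t}.
$$

The matrix $\Sigma_{i,t}$ records how well the queries sent to client $i$ align with the hidden directions.

**Lemma 3 (No client gets far ahead of the average).** *Let $m\ge(kN/\kappa)^C$. Suppose that the number of steps and all dimensions $\dim\mathcal V_{i,t}$ are at most $m^{1/4}$. Outside an event of probability $0.01$, the bound $\|U\|^2\le1+\kappa$ implies*

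$$
\Sigma_{i,t+1}\preceq(1+\alpha)\bar\Sigma_t\qquad\text{for all }i,t. \tag{7}
$$

*Proof.* Fix a unit vector $\xi\in\mathbb R^k$. Then $u=U\xi$ is independent of $U'=U(I-\xi\xi^\top)$, and $UU^\top=uu^\top+U'U'^\top$. Condition on $U'$. Let $\mathbb P_0$ be the law under which $u$ is drawn as before but the term $uu^\top$ is omitted from every $A_i$.

Observing $A_iP$ is equivalent to observing the orthogonal projection of $A_i$ onto the symmetric matrices $X$ with $P^\perp XP^\perp=0$. Given $u$, the procedure therefore reads adaptively chosen orthogonal coordinates of the standard Gaussian vector $\sqrt{m/2}\,(Z_i)_i$, shifted by $\nu\sqrt{m/(2N)}\,(uu^\top)_i$. The part of this shift read by step $t$ has squared norm

$$
S_t=\frac{m\nu^2}{2N}\sum_j\big(\|u\|^4-\|P_{j,t}^\perp u\|^4\big)\le m\nu^2\|u\|^2\,\frac1N\sum_j\|P_{j,t}u\|^2. \tag{8}
$$

The log-likelihood ratio of the first $t$ steps against $\mathbb P_0$ is $\ell_t=S_t/2+X_t$. Under the true law, given $u$, the process $X_t$ is a martingale with conditionally Gaussian increments and predictable variance $S_t$. Hence $\mathbb E\exp(\kappa X_t-\kappa^2S_t/2)=1$. For any $x>0$, with probability at least $1-e^{-x}$,

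$$
\ell_t\le\frac{1+\kappa}2S_t+\frac x\kappa. \tag{9}
$$

The projection $P_{i,t+1}$ is determined by the first $t$ steps, so it is independent of $u$ under $\mathbb P_0$. The chi-square moment generating function gives

$$
\mathbb E\exp\Big(\frac{(1-\kappa)m}2\|P_{i,t+1}u\|^2-\ell_t\Big)=\mathbb E_0\exp\Big(\frac{(1-\kappa)m}2\|P_{i,t+1}u\|^2\Big)\le\kappa^{-m^{1/4}/2}.
$$

Apply Markov's inequality and combine with (8) and (9). Outside probability $2e^{-x}$, whenever $\|U\|^2\le1+\kappa$,

$$
\|P_{i,t+1}U\xi\|^2\le\frac{(1+\kappa)^4}{1-\kappa}\cdot\frac1N\sum_j\|P_{j,t}U\xi\|^2+\frac{3(x+m^{1/4})}{\kappa m}.
$$

The leading factor is at most $1+\alpha$.

Take $x=k\log(3m)+\log(200Nm)$, which is at most $m^{1/4}$ for large $C$. Use a union bound over $i$, $t$ and a $(1/m)$-net of at most $(3m)^k$ unit vectors $\xi$. The matrix

$$
U^\top\Big(P_{i,t+1}-\frac{1+\alpha}N\sum_jP_{j,t}\Big)U
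$$

has norm at most $2$, so passing from the net to the sphere adds at most $4/m$. Its largest eigenvalue is therefore at most $6m^{-3/4}/\kappa+4/m\le\alpha m^{-1/2}$. This is (7). ∎

A single query changes only one $\Sigma_i$, and only by a rank-one matrix. The next lemma shows that the average then grows very slowly.

**Lemma 4 (Staleness potential).** *Let $0<\alpha\le1/16$. Suppose that $\Sigma_{1,0}=\dots=\Sigma_{N,0}\succ0$, that each step adds a matrix $xx^\top$ to one of the $\Sigma_i$, and that (7) holds. Then after $n$ steps,*

$$
\log\det\bar\Sigma_n-\log\det\bar\Sigma_0\le\frac{16\alpha n}N .
$$

*Proof.* Define the lag of client $i$ and the potential by

$$
Y_i=(1+2\alpha)\bar\Sigma-\Sigma_i,\qquad \Gamma=\sum_i\log\det Y_i-N\log\det(2\alpha\bar\Sigma).
$$

By (7) and the monotonicity of $\bar\Sigma$, we always have $Y_i\succeq\alpha\bar\Sigma$. The average of the $Y_i$ is $2\alpha\bar\Sigma$. Concavity of $\log\det$ gives $\Gamma\le0$ at all times, and $\Gamma=0$ initially.

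Consider a step that adds $xx^\top$ to $\Sigma_j$. Let $\sigma=x^\top\bar\Sigma^{-1}x$, evaluated before the step. Averaging (7) over $i$ gives $xx^\top/N\preceq\alpha\bar\Sigma$, so $\sigma\le\alpha N$. We split the change in $\Gamma$ into three parts.

First, every $Y_i$ gains $(1+2\alpha)xx^\top/N$. This raises $\log\det Y_i$ by $\log(1+y_i)$, where

$$
y_i=\frac{1+2\alpha}N\,x^\top Y_i^{-1}x\le\frac{(1+2\alpha)\sigma}{\alpha N}\le2 .
$$

Operator convexity of the inverse gives $\sum_iy_i\ge x^\top(2\alpha\bar\Sigma)^{-1}x=\sigma/(2\alpha)$. Since $\log(1+y)\ge y/2$ on $[0,2]$, the total gain is at least $\sigma/(4\alpha)$.

Second, $Y_j$ loses $xx^\top$. Its final value satisfies $Y_j'\succeq\alpha\bar\Sigma$, so the loss is $\log(1+x^\top Y_j'^{-1}x)\le\log(1+\sigma/\alpha)$.

Third, $N\log\det\bar\Sigma$ rises by $N\log(1+\sigma/N)\le\sigma$.

Using $\log(1+y)\le y/16+2$ and $\alpha\le1/16$, the change in $\Gamma$ is at least

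$$
\frac\sigma{4\alpha}-\log\Big(1+\frac\sigma\alpha\Big)-\sigma\ \ge\ \frac\sigma{8\alpha}-2 .
$$

The total change in $\Gamma$ is at most $0$, so $\sum_t\sigma_t\le16\alpha n$. Each step raises $\log\det\bar\Sigma$ by at most $\sigma_t/N$, which proves the claim. ∎

**Lemma 5 (A convex function with adjustable curvature).** *There are a universal constant $C_0\ge2$ and a $C_0$-Lipschitz function $\phi:\mathbb R\to\mathbb R$, equal to $1/(1-s)$ for $s\le1/2$, with the following property. For every $m$ there is a smooth convex function $\Psi(W,y)$ of a symmetric $m\times m$ matrix $W$ and a vector $y\in\mathbb R^m$ such that:*

1. *In the norm $(\|W\|_F^2+\|y\|^2)^{1/2}$, its gradient is $2C_0$-Lipschitz and its Hessian is $3C_0$-Lipschitz.*
2. *It is even in $y$. Moreover $\Psi(W,0)\ge0$, with equality if $W\preceq I/2$.*
3. *$\nabla_y^2\Psi(W,0)=2\phi(W)$.*

*Proof.* Fix a smooth convex $\psi\ge0$ that vanishes on $(-\infty,1/2]$ and satisfies $\psi'(1)=1$ and $|\psi''|,|\psi'''|\le C_0$. Set

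$$
\Psi(W,y)=\operatorname{tr}\psi\begin{pmatrix}W&y\\y^\top&1\end{pmatrix}-\psi(1),\qquad \phi(s)=\int_0^1\psi''(1+\tau(s-1))\,d\tau .
$$

Then $\phi$ is $C_0$-Lipschitz and equals the divided difference $\psi'[1,s]$.

In an eigenbasis of $X$, with eigenvalues $x_i$, the Daleckii–Krein formulas (see Bhatia, 1997) give the second and third derivatives of $\operatorname{tr}\psi(X)$ in a direction $E$:

$$
\sum_{i,j}\psi'[x_i,x_j]E_{ij}^2,\qquad 2\sum_{i,j,l}\psi'[x_i,x_j,x_l]E_{ij}E_{jl}E_{li}.
$$

The first lies in $[0,C_0\|E\|_F^2]$. The second has absolute value at most $C_0\sum|E_{ij}E_{jl}E_{li}|\le C_0\|E\|_F^3$.

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, and the block matrix is a $\sqrt2$-Lipschitz affine function of $(W,y)$. This proves convexity and item 1. Item 2 follows from conjugation by $\operatorname{diag}(I,-1)$ and from $\Psi(W,0)=\operatorname{tr}\psi(W)$. Item 3 is the second-derivative formula at $y=0$. ∎

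**Lemma 6 (Cost of ordinary training).** *If $LR^2/(N\varepsilon)\ge C$ and $d\ge\sqrt{NLR^2/\varepsilon}$, then $\mathsf Q(\varepsilon)\ge c\sqrt{NLR^2/\varepsilon}$.*

*Proof.* For a convex quadratic $F$, (5) holds with $M=0$ and $\lambda$ is constant. Every minimizer of $F$ therefore minimizes $F_\rho$, and $F_\rho-F_\rho^*\ge F-\min F$. So it suffices to treat the minimization of quadratics.

*One client.* Let $n\ge2\cdot10^4$ and $b\in\{n,n+1\}$. Let $X\in\mathbb R^{b\times(n+1)}$ have independent $\mathcal N(0,1/n)$ entries, and put $q(x)=\|X(1,x)\|^2$ for $x\in\mathbb R^n$. If $b=n$, then $\min q=0$. If $b=n+1$, then $n\min q\sim\chi_1^2$, so $\min q<10^{-4}/n$ has probability at most $0.01$.

A query to $q$ is answered by one product with $X^\top X$, and we may take the queried vectors to be orthonormal. By rotation invariance and the Bartlett decomposition, the $t$-th product reveals a fresh $\chi^2_{b-t+1}$ variable and an independent Gaussian vector whose law does not depend on $b$. The remaining Schur complement is an independent Wishart matrix with $b-t$ degrees of freedom.

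Since $\mathrm{KL}(\chi_j^2\,\|\,\chi_{j+1}^2)\le1/j$, Pinsker's inequality bounds the total variation between the two transcripts by $\sqrt{t/n}$ for $t\le n/2$. One extra query evaluates $q$ at the output. Hence, for $b=n$, an algorithm with at most $n/10^4-1$ queries reaches $q<10^{-4}/n$ with probability at most $0.02$.

For $b=n$, the kernel of $X$ is a uniformly random line, so the minimizer has $\|x^*\|^2\sim\chi_n^2/\chi_1^2$. The event $\{\|X\|\le3,\ \|x^*\|\le5\sqrt n\}$ has probability at least $1/2$. Conditioned on it, the success probability is at most $0.04$.

*$N$ clients.* Draw $q_1,\dots,q_N$ independently from this conditioned law. On disjoint blocks $w^{(i)}\in\mathbb R^n$, set

$$
F_i(w)=\frac{L\ell^2}{18}\,q_i(w^{(i)}/\ell),\qquad \ell=\frac R{5\sqrt{nN}} .
$$

Assumptions 1–3 hold. With at most $nN/10^5$ queries, at most $N/5$ clients receive more than $n/10^4-1$ queries.

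By simulating the other clients, we see that a given client stays within this budget and reaches $q_i<10^{-4}/n$ with probability at most $0.04$. By Markov's inequality, with probability at least $0.8$ at most $N/5$ clients do so. On that event $F(\hat w)\ge cLR^2/(Nn^2)$. Taking $n$ to be a small constant multiple of $\sqrt{LR^2/(N\varepsilon)}$ makes this exceed $\varepsilon$. ∎

### B.3 Proof of Theorem 1

The hypotheses give $\rho\le r\le R$, $T=O(LR^2/\varepsilon)$ and $\varepsilon_0/r=M\rho^2\le L\rho/8$. Let $u$ minimize $F_\rho$, with $\|u\|\le R$. We first assume that every subproblem is solved as required.

**The main loop.** The function $h_t$ is $(1/a)$-strongly convex. Compare $z_t$ with $(1-\eta)z_t+\eta u$, where $\eta=1/(2T)$. This gives

$$
h_t(z_t)+\frac{1-\eta}{2a}\|u-z_t\|^2\le h_t(u)+\varepsilon_0 .
$$

Also $\eta\|u-z_t\|^2/(2a)\le R^2/(aT)\le\varepsilon_0$. Bound $h_t(z_t)$ from below by (6). Bound $h_t(u)$ from above using the convexity of $f$ and $g_{v_t}\le g$. The result is

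$$
tf(\bar z_t)+g(z_t)+\frac{\|u-z_t\|^2}{2a}\le(t-1)f(\bar z_{t-1})+(f+g)(u)+\frac{\|u-z_{t-1}\|^2}{2a}+\frac72\varepsilon_0 .
$$

Summing over $t$ and using the convexity of $g$ gives $(f+g)(\bar z_T)\le(f+g)(u)+4\varepsilon_0$. By Lemma 1,

$$
\Phi(\bar z_T)\le F_\rho^*+\tfrac92\varepsilon_0. \tag{10}
$$

**The final step.** Let $\Phi^+=\Phi+\rho\|\nabla F\|+\varepsilon_0/6$, which dominates $F_\rho$ by (5). Write $\|p-\bar z_T\|=xr$. Since $\nabla F(p)=(\bar z_T-p)/a$, convexity and Assumption 2 give

$$
F(p)\le F(\bar z_T)-x^2\varepsilon_0,\qquad \rho\|\nabla F(p)\|\le x\varepsilon_0,\qquad \frac{\rho^2}2|\lambda(p)-\lambda(\bar z_T)|\le\frac{x\varepsilon_0}2 .
$$

Together with (10),

$$
F_\rho^*\le\Phi^+(p)\le F_\rho^*+\Big(\frac{14}3+\frac32x-x^2\Big)\varepsilon_0 .
$$

Hence $x\le4$ and $\Phi^+(p)\le F_\rho^*+6\varepsilon_0$. In particular $\|\nabla F(p)\|\le4\varepsilon_0/r\le L\rho/2$, so $\Phi^+$ is $3L\rho$-Lipschitz within distance $\rho$ of $p$. Therefore $F_\rho(\hat w)\le F_\rho^*+7\varepsilon_0<F_\rho^*+\varepsilon$.

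**Cost of the perturbation stages.** Let $\delta=\varepsilon_0/(2\rho^2)$. Maintain an interval $[\sigma_-,\sigma_+]$ and a unit vector $v$ such that

$$
v^\top\nabla^2F(z_{t-1})v\ge\sigma_-,\qquad \lambda(z_{t-1})\le\sigma_++\delta .
$$

Start from $[0,L]$ and any $v$. At the midpoint $\sigma$, apply Fact 2 to $\varphi_i=\frac\sigma2\|\cdot\|^2-F_i$. Either outcome halves the interval. After $O(\log(L/\delta))$ calls its length is at most $\delta$, and $v$ is as required. One stage costs $\widetilde O(N+N^{3/4}\gamma^{-1/2})$.

**Cost of the descent stages.** Apart from its quadratic term, $h_t$ is an average of $N$ convex functions with smoothness $L/t+\theta L$. Each component gradient takes three backpropagations. Since $a\theta L=8/\gamma$ and $aT\le2R^2/\varepsilon_0$, Fact 1 gives a total of

$$
\widetilde O\Big(\sum_{t=1}^T\big(N+\sqrt{NaL/t}+\sqrt{N/\gamma}\big)\Big)=\widetilde O\Big(T\big(N+\sqrt{N/\gamma}\big)+\sqrt{NLR^2/\varepsilon}\Big).
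$$

The final step costs $\widetilde O(N+\sqrt{NaL})$, which is no larger.

It remains to check the logarithms. We have $\|\nabla F(u)\|\le L\rho$. Otherwise every gradient within distance $\rho$ of $u$ would have positive inner product with $\nabla F(u)$, and a small step along $-\nabla F(u)$ would lower $F_\rho$. Thus $\|\nabla F\|\le4LR$ on the ball of radius $2R$. Starting each solver at the center of its quadratic term, every ratio of initial gap to target accuracy is polynomial in $LR^2/\varepsilon$.

By Markov's inequality and a union bound, further logarithmic factors make all calls succeed with probability at least $2/3$. Since $T=O(K)$, the theorem follows. ∎

### B.4 Proof of Theorem 2

We first prove the term containing $K$, using Theorem 3. Rescale the variable and the loss so that $L=M=1$. This preserves $\gamma$ and $K$. Now $\varepsilon=\gamma\rho^2$, $K=R^2/\gamma^2$, and

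$$
8\rho\le\gamma\le c\min\{N^{-1/2},R\}.
$$

**The instance.** Take $C_0$, $\phi$ and $\Psi$ from Lemma 5, and set

$$
\beta=\frac1{10C_0},\qquad \omega=\frac{16\gamma}\beta,\qquad \Delta=\omega\sqrt N,\qquad k=\Big\lfloor\frac{R^2}{4\omega^2}\Big\rfloor,\qquad \mu=\frac\varepsilon{k\omega^2}.
$$

Define $\kappa>0$ by $\kappa^2/(1+\kappa)=\Delta$. For small enough $c$ we have $\kappa\le1/100$, $k\ge1$ and $\mu\le\gamma\le\beta$. Moreover $k\asymp K$ and $\kappa\asymp N^{1/4}\gamma^{1/2}$.

Let $m=\lfloor\sqrt d\rfloor$ and draw $A_1,\dots,A_N$ from (4). Write $w=(W,y,s)$, where $W$ is a symmetric $m\times m$ matrix, $y\in\mathbb R^m$, and $s$ collects the remaining coordinates. Define

$$
F_i(W,y,s)=\beta\Psi(W,y)+\frac\beta2y^\top(5I+A_i)y+\frac{\lambda_0}2\|s\|^2+\frac\mu2\|W\|_F^2,\qquad \lambda_0=\beta\Big(7+\frac{2+\Delta/4}{\sqrt N}\Big).
$$

A backpropagation on client $i$ can be simulated with the single product $A_iy$. From now on we work on the event $\mathcal E$ of Lemma 2. There, Lemma 5 and $\beta\le1/20$ give Assumptions 1–2.

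At a point $(W,0,0)$ the Hessian of $F$ is block diagonal, because $F$ is even in $y$ and in $s$. Its $s$-block is $\lambda_0I$, and its $y$-block is

$$
\beta\Big(5I+\frac A{\sqrt N}+2\phi(W)\Big). \tag{11}
$$

**A flat point exists.** Take $W^\circ=-\omega P_{\mathcal T}$. Since $2\phi(-\omega)\le2-\frac74\omega$, Lemma 2 shows that (11) is at most $\lambda_0I$ at $W^\circ$. The $W$-block there is $\mu I$. At $w^\circ=(W^\circ,0,0)$ we therefore have

$$
\lambda(w^\circ)=\lambda_0,\qquad F(w^\circ)=\frac\varepsilon2,\qquad \rho\|\nabla F(w^\circ)\|=\frac{\varepsilon\rho}{\omega\sqrt k}\le\frac\varepsilon8 .
$$

By (5) and $\rho^3/6\le\varepsilon/48$, it follows that $F_\rho^*\le\rho^2\lambda_0/2+2\varepsilon/3$.

**Every near-optimal point reveals $\mathcal T$.** Let $(W,y,s)$ be $\varepsilon$-optimal. The function $F_\rho$ is convex and even in $(y,s)$, so $(W,0,0)$ is at least as good. By (5),

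$$
\frac\mu2\|W\|_F^2+\frac{\rho^2}2\big(\lambda(W,0,0)-\lambda_0\big)\le2\varepsilon .
$$

Both terms are nonnegative. Hence

$$
\|W\|_F\le2\omega\sqrt k\le R,\qquad \lambda(W,0,0)\le\lambda_0+4\gamma. \tag{12}
$$

The function $F_\rho$ is coercive, so it has a minimizer, which we may take to have $y=0$ and $s=0$. Thus (12) also verifies Assumption 3.

Let $q\in\mathcal T$ be a unit vector. Then $q^\top Aq\ge2+3\Delta/4$, so (11) and (12) give

$$
2q^\top(I-\phi(W))q\ge\frac\omega2-\frac{4\gamma}\beta=\frac\omega4 .
$$

Since $\phi(0)=1$ and $\phi$ is $C_0$-Lipschitz, $q^\top|W|q\ge\omega/(8C_0)$, where $|W|=(W^2)^{1/2}$.

Let $\mathcal V$ be spanned by the eigenvectors of $|W|$ with eigenvalue at least $\omega/(16C_0)$. The Frobenius bound in (12) gives

$$
\dim\mathcal V\le(32C_0)^2k,\qquad \|P_{\mathcal V}q\|^2\ge\frac1{32C_0\sqrt k}\quad\text{for all unit }q\in\mathcal T .
$$

**Conclusion.** Set $D=(32C_0)^2kN/\kappa$. Simulate the optimization algorithm and output $\mathcal V$, or $\{0\}$ if $\dim\mathcal V>D$. This solves the task in Theorem 3 with probability at least $\frac23\cdot0.99$.

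Under (2), the quantities $N$, $K$ and $1/\gamma$ are bounded by powers of $LR^2/\varepsilon$, so the dimension condition of Theorem 3 holds. Therefore

$$
\mathsf Q(\varepsilon)>\frac{kN\log m}{400\kappa}\ge cKN^{3/4}\gamma^{-1/2}\log d .
$$

If $LR^2/(N\varepsilon)\ge C$, Lemma 6 supplies the other term. Otherwise that term is $O(N)$, and the bound just proved dominates it. ∎

### B.5 Proof of Theorem 3

By conditioning on its random bits, we may assume that the algorithm is deterministic. Suppose it makes $n\le kN\log m/(400\kappa)$ queries. Treat each query as one step, with $\mathcal V_{i,t}$ the span of the vectors sent so far to client $i$. Each step adds a matrix $xx^\top$, possibly zero, to one $\Sigma_i$.

Let $\pi$ be the Chebyshev polynomial of degree $J$, rescaled to the interval $[-2-\Delta/4,\,2+\Delta/4]$. Then $|\pi|\le1$ on this interval, and $\pi\ge\frac12(1+\kappa/2)^J$ on $[2+3\Delta/4,\infty)$. Choose $J=O(\kappa^{-1}\log D)$ so that the latter bound is at least $5D/\kappa$.

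For the analysis, append $J+1$ steps. Step $n+1+j$, for $0\le j\le J$, adds $A^j\mathcal V$ to the subspace of every client. This subspace can be computed from the earlier observations. For large $C$, the number of steps and all dimensions are at most $m^{1/4}$. By Lemmas 2 and 3, both $\mathcal E$ and (7) hold with probability at least $0.98$. We show that the algorithm fails on this event.

Apply Lemma 4 to the first $n$ steps. By (7), each appended step multiplies $\bar\Sigma$ by at most $1+\alpha$. Hence

$$
\frac1k\log\det\bar\Sigma_{n+J+1}\le-\frac12\log m+\frac{16\alpha n}{kN}+\alpha(J+1)\le-\frac14\log m+O(\log D). \tag{13}
$$

Suppose the algorithm succeeds. For a unit vector $y\in\mathcal T$, put $q=P_{\mathcal V}y$ and $z=\pi(A)q$. Then

$$
\|P_{\mathcal T}q\|\ge\langle y,q\rangle=\|q\|^2\ge\|q\|/D>0 .
$$

By the choice of $\pi$, we have $z\ne0$ and $\|P_{\mathcal T^\perp}z\|\le\frac\kappa5\|z\|$. On $\mathcal E$ this gives

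$$
z^\top Az\ge\Big(2+\frac{3\Delta}4-\frac{\kappa^2}5\Big)\|z\|^2\ge\Big(2+\frac\Delta2\Big)\|z\|^2 .
$$

Subtracting $z^\top Zz$ yields $\|U^\top z\|^2\ge\frac{\Delta}{4\nu}\|z\|^2\ge\frac{\kappa^2}5\|z\|^2$.

This bound holds on the $k$-dimensional subspace $\pi(A)P_{\mathcal V}\mathcal T$, which lies in every $\mathcal V_{i,n+J+1}$. If $V$ is an orthonormal basis of this subspace, then the square matrix $U^\top V$ has all singular values at least $\kappa/\sqrt5$. Hence

$$
\bar\Sigma_{n+J+1}\succeq U^\top VV^\top U\succeq\frac{\kappa^2}5I .
$$

The left side of (13) is then at least $-O(\log D)$. This contradicts $m\ge D^C$ for large $C$. ∎

### B.6 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Use (4) with $m=d$, $k=1$ and $\Delta=40\gamma\sqrt N$, and set $F_i(y)=\frac L{20}y^\top(5I+A_i)y$. On $\mathcal E$ these losses are convex and $L$-smooth, and the top eigengap of $\nabla^2F$ is at least $L\Delta/(20\sqrt N)=2\gamma L$. A successful $v$ therefore has squared overlap at least $1/2$ with the top eigenvector. Apply Theorem 3 with $D=N/\kappa$, noting that $\kappa\asymp N^{1/4}\gamma^{1/2}$. ∎

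*Proof of Proposition 1.* Let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial function equal to $1$ within radius $1/8$ and to $0$ outside radius $1/4$. Choose it so that its second and third derivatives are bounded by $C_1/2$, for a universal $C_1\ge16$. Put $b=M\rho^3/C_1$ and $t=b/(L\rho)\le\rho/16$. For a uniformly random unit vector $v$, give every client the loss

$$
F(w)=\frac L4\|w\|^2+b\,\chi(w/\rho-v).
$$

This satisfies Assumptions 1–2. Points $x$ in the support of the bump satisfy $\langle x,v\rangle\ge3\rho/4$ and $\langle x,v\rangle\ge3\|x\|/5$.

If such a point is within distance $\rho$ of $-tv$, then $\|x\|^2\le\rho^2-\frac32t\rho$. Every other point within that distance has loss at most $\frac L4(\rho+t)^2$. Hence $F_\rho(-tv)\le L\rho^2/4+5b/8$.

If $\|w\|\ge2t$, then $F_\rho(w)\ge L\rho^2/4+b$, which also gives Assumption 3. If $\|w\|<2t$ and $\langle w,v\rangle\ge-\|w\|/8$, then $F_\rho(w)\ge F(w+\rho v)\ge L\rho^2/4+7b/8$. So any point with error below $b/4$ satisfies $\langle w,v\rangle<-\|w\|/8$.

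Now run the algorithm on the pure quadratic $\frac L4\|w\|^2$, where its queries and output are independent of $v$. It can succeed on $F$ only if one of these $n$ queries touches the bump, or if this output satisfies the last inequality. By the spherical cap bound, the probability is at most $(n+1)e^{-d/128}$. ∎
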